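# A Sharp Logarithmic Law for the Effect of Depth on Local Minima in Random Deep Networks

Claude

*Autonomous unpublished manuscript*

**At a differentiable local minimum of a deep piecewise linear network with the squared loss, the residual is the part of the target that is orthogonal to the range of the Jacobian. We determine the rank of this Jacobian at gaussian weights and inputs, for bounded or growing depth and with the sharp constant. For width and input dimension $d$, depth $H$, and $m$ samples, the rank is asymptotically $\min(m,N)$ for an explicit $N$, and $m=N$ is the threshold for full row rank. The number $N$ agrees with the parameter count $Hd^2$ only while $H\ll\sqrt{\log d}$. It then grows logarithmically in $H$ and stops growing at $H\approx d$, where it is asymptotic to $3\sqrt{2\pi}\,d^2\log^{3/2}d$ for ReLUs. Local minima near a random network therefore retain a fraction $(1-N/m)_+$ of small label noise. The upper bound holds up to a constant for arbitrary inputs and extends to entire activation regions. In contrast, if the leaky slope approaches one as the depth grows, all $Hd^2$ parameters count, up to depths nearly linear in $d$.**

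## 1 Introduction

Overparameterization is a common explanation for why neural networks can be trained despite nonconvexity. Parameters can be added through width or through depth, and a basic question is how the two compare in their effect on local minima.

Kawaguchi, Huang, and Kaelbling (2019) showed that the loss at every differentiable local minimum equals a quantity $J(\theta)$, half the squared distance from the target to the range of the Jacobian. They observed numerically that $J$ decreases with both depth and width, already at random weights. For one hidden layer and gaussian data, they proved that $J$ is roughly a fraction $1-(\text{parameters})/(\text{samples})$ of the trivial loss, provided that the activation pattern is fixed independently of the data. They left an a priori guarantee for general deep networks as an open problem.

Later work gave conditions for the Jacobian to have full rank at random weights. A nearly linear number of parameters suffices for one hidden layer (Montanari & Zhong, 2022) and for fixed depth with smooth activations (Bombari, Amani, & Mondelli, 2022). For deep ReLU networks, one layer about as wide as the sample size suffices (Nguyen, Mondelli, & Montúfar, 2021); see Karhadkar, Murray, Tseran, and Montúfar (2024) for an analogue in most activation regions. These results obtain the rank from a single weight matrix, so they do not measure what depth contributes. The rank is also known as the batch functional dimension (Grigsby, Lindsey, Meyerhoff, & Wu, 2022). Experiments indicate that it is less often maximal in deeper networks (Grigsby, Lindsey, & Rolnick, 2023).

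In this paper, we find the joint dependence of the rank on depth and width, using the network's true activation pattern and allowing the depth to be far larger than the width. Depth turns out to count only logarithmically. Two known phenomena lie behind this: angles between inputs shrink with depth (Hayou, Doucet, & Rousseau, 2019; Jakub & Nica, 2024; Matzberger & Prochno, 2026), and deep units tend to be always on or always off (Balduzzi et al., 2017). We compute how much rank these phenomena destroy and prove that asymptotically no other rank is lost.

## 2 Preliminaries

This section specifies the networks and the conventions used throughout.

**2.1 Problem Formulation.** Let $X\in\mathbb R^{m\times d_x}$ and $Y\in\mathbb R^m$ be the inputs and targets. The activation is $\sigma(z)=\max(z,az)$ with $a\in[-1,1)$, which includes the ReLU ($a=0$), leaky ReLUs, and the absolute value. The network has $H$ hidden layers of width $d$:

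$$\Phi^{(0)}=X,\qquad \Phi^{(l)}=\sigma(\Phi^{(l-1)}W^{(l)}),\qquad \hat Y(X,\theta)=\Phi^{(H)}W^{(H+1)},$$

where $\theta$ collects all weights. The loss is $L(\theta)=\frac12\|\hat Y(X,\theta)-Y\|^2$.

Let $\theta_0$ have independent centered gaussian entries with a common positive variance in each layer. By homogeneity, the variances do not affect our statements. If $a=0$, we assume $H\le2^{d/2}$, because a ReLU layer is entirely inactive on a given input with probability $2^{-d}$.

**2.2 Additional Notation.** The *gate* $\lambda_u(i)$ of unit $u$ on sample $i$ is $1$ if the preactivation is positive and $a$ otherwise. The gates form the *activation pattern* $\Lambda$, and the parameters with a given pattern form an *activation region*.

Replacing each activation by multiplication with its gate defines a polynomial map $\hat Y_\Lambda(X,\theta)$. It agrees with $\hat Y$ on the closure of the region. Let $D_\Lambda(X,\theta)$ be its Jacobian in $\theta$, with one row per sample, and let $D:=D_\Lambda(X,\theta_0)$ for the pattern $\Lambda$ of $\theta_0$. With $P_N[D]$ the orthogonal projection onto the null space of $D^\top$, we have

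$$J(\theta_0)=\tfrac12\|P_N[D]Y\|^2 .$$

The *deficiency* of a matrix is its number of rows minus its rank. Products of vectors indexed by samples are entrywise. Limits are taken as $d\to\infty$, with $H$ and $m$ depending on $d$. "With high probability" means with probability $1-o(1)$, and $o_P$ refers to convergence in probability.

## 3 Networks with a Given Activation Pattern

Before turning to the main theorem, we give two deterministic statements. The first links the rank to actual local minima, and the second identifies how rank is lost.

**3.1 Values of Local Minima.**

**Proposition 1.** *Fix $X$ and $Z\in\mathbb R^m$, and let $Y=\hat Y(X,\theta_0)+\delta Z$. Almost every $\theta_0$ has a neighborhood in which, for all small $\delta$, the loss is smooth and has critical points. All of them are local minima, with the common value*

$$L_\delta^*=\tfrac12\delta^2\big(\|P_N[D]Z\|^2+o(1)\big)\qquad(\delta\to0).$$

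Here the targets come from a random teacher with label noise. Equivalently, the rescaled model $(\hat Y(X,\theta)-\hat Y(X,\theta_0))/\delta$ of Chizat, Oyallon, and Bach (2019) is fitted to $Z$.

**3.2 Effect of Linearly Acting Units.** Fix a pattern $\Lambda$ and a set $S$ of samples. Divide each layer into three classes: *dead* units, whose gate is zero on $S$; *linear* units, whose gate is a nonzero constant on $S$; and *free* units, about which nothing is assumed.

**Proposition 2.** *Suppose layer $l$ has at most $n_l$ free units, at most $p_l$ linear units, and at most $q_l$ units that are free or linear, where $p_1\le\dots\le p_H\le d$. Then for all $X$ and $\theta$, the rows of $D_\Lambda(X,\theta)$ indexed by $S$ have rank at most*

$$d_xd+d^2+d+\sum_{l=2}^Hn_l\,(q_{l-1}+p_l).\tag{3.1}$$

The proofs are in sections A.1 and A.2. The reason for proposition 2 is that a change of basis among the linear units of a layer can be undone in the next layer. Each free unit is therefore worth at most $2d$ parameters, and the other units are worth almost nothing.

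## 4 Deep Networks with Gaussian Inputs

**4.1 Model and Notation.** In this section, $a$ is fixed, $d_x=d$, and $X$ has independent standard gaussian entries, independent of $\theta_0$. Define

$$\kappa:=\frac{(1-a)^2}{1+a^2},\qquad \rho_l:=\operatorname{erf}\Big(\frac{3\pi\sqrt{\log d}}{\sqrt2\,\kappa\, l}\Big),\qquad \psi(\rho):=\begin{cases}\rho&a=0,\\2\rho-\rho^2&a\ne0.\end{cases}$$

The *effective number of parameters* is

$$N:=d^2\sum_{l=1}^{\min(H,d)}\psi(\rho_l).\tag{4.1}$$

**4.2 Theoretical Result.**

**Theorem 1.** *For any depths $H=H(d)$ and sample sizes $m=m(d)$, both of the following hold:*

  i. *If $\limsup m/N<1$, then $\operatorname{rank}D=m$ with high probability.*

  ii. *$\operatorname{rank}D=\min(m,N)+o_P(m)$.*

Thus $m=N$ is the sharp threshold for the empirical tangent kernel $DD^\top$ to be invertible.

**Corollary 1.** *Let $Z$ be an independent standard gaussian vector. The local minima in proposition 1 satisfy*

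$$\lim_{\delta\to0}\frac{L^*_\delta}{L(\theta_0)}=\Big(1-\frac Nm\Big)_++o_P(1).$$

*For white noise targets $Y=Z$, the ratio $J(\theta_0)/(\frac12\|Y\|^2)$ obeys the same formula.*

**Remark 1.** Put $C_0=3\sqrt{2\pi}$, and $C_a=6\sqrt{2\pi}/\kappa$ for $a\neq0$. Since $\operatorname{erf}(x)\sim2x/\sqrt\pi$ at zero, equation 4.1 gives

$$N\sim\begin{cases}Hd^2,&H\ll\sqrt{\log d},\\ C_a\,d^2\sqrt{\log d}\;\log\big(H/\sqrt{\log d}\big),&\sqrt{\log d}\ll H\le d,\\ C_a\,d^2\log^{3/2}d,&H\ge d.\end{cases}$$

  i. For $H=d^{\gamma}$ with $0<\gamma\le1/2$, squaring the depth has the same effect on $N$ as multiplying $d$ by $\sqrt2$.

  ii. The saturation is not a lack of expressive power. The global minimum is zero for all targets when $m\le(H-1)d^2/20$ (see section A.4). For example, take $H=d$ and $m=d^{5/2}$. The network has $\sqrt d$ parameters per sample and can interpolate, yet the local minima in corollary 1 remove only a vanishing fraction of the noise.

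The proof of theorem 1 is in appendix B, and its idea is as follows. Across samples, the preactivation of a unit in layer $l$ behaves like standard gaussian noise plus a common offset of order $l$. If the offset exceeds $\sqrt{2\log d}$ in modulus, the gate is constant outside a negligible set of samples. The fraction of the remaining units is $\rho_l$, and proposition 2 gives the upper bound.

The main work is the matching lower bound, which must collect rank from all layers simultaneously. Since $D_\Lambda$ is polynomial, we may keep the true pattern while replacing the inputs and weights by any others. This use of genericity appears in Soudry and Carmon (2016), Karhadkar et al. (2024), and Bona-Pellissier, Malgouyres, and Bachoc (2024). We choose weights supported on a forest, for which the Jacobian becomes block triangular and attains the count in equation 3.1. The blocks consist of dependent gates, and we treat them by an anticoncentration argument in the style of Komlós (1967). Exchangeability then turns nearly full rank into full rank.

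## 5 Arbitrary Inputs and Depth-Dependent Activations

**5.1 Arbitrary Inputs.** No choice of data avoids the saturation, and the saturation affects more than a small neighborhood of $\theta_0$.

**Theorem 2.** *Fix $a$, let $N$ be as in equation 4.1, and let $X\in\mathbb R^{m\times d_x}$ be any deterministic inputs. There is a constant $C=C(a)$ such that both of the following hold:*

  i. *With high probability, $\operatorname{rank}D\le d_xd+CN+o(m)$.*

  ii. *Let $Y$ be an independent standard gaussian vector, and suppose $(d_xd+N)\log(mH)=o(m)$. Then the infimum of $L$ over the closed activation region of $\theta_0$ is $(1-o_P(1))\frac12\|Y\|^2$.*

Statement ii covers every local minimum in that region, differentiable or not.

**5.2 Depth-Dependent Activations.** Zhang, Botev, and Martens (2022) and Li, Nica, and Roy (2022) let the slope approach one as the depth grows, in order to preserve angles. The next theorem shows that this scaling also restores the full value of depth.

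**Theorem 3.** *Let the inputs be as in section 4.1. Let $a=a(d)\in(0,1)$, let $H\le d/\log^{30}d$, and suppose $(1-a)^2H$ is bounded. Then theorem 1 and corollary 1 hold with $N$ replaced by $Hd^2$.*

## 6 Conclusion

We have obtained an a priori formula for the effect of depth and width on $J$ at random weights, and on the local minima near those weights. With a fixed activation, a deep network behaves like a linear model with $O(d^2\log^{3/2}d)$ parameters, however many layers it has. With a suitably scaled activation, depth counts linearly.

The results have limitations. They concern typical weights and their activation regions, and they do not describe minima reached after the pattern has changed substantially. They control the rank but not the singular values, so the noise level in proposition 1 is not quantified. Finally, the sharp constant is proved for gaussian inputs with $d_x=d$, and convergence in the logarithmic regimes is slow.

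## Appendix A: Proofs for Nonprobabilistic Statements

**Lemma 1.** *For almost every $(X,\theta_0)$, simultaneously for all patterns $\Lambda$ and all sets of rows, the rank of those rows of $D_\Lambda$ at $(X,\theta_0)$ is its maximum over all $(X',\theta')$. For fixed $X$, the analogous statement holds in $\theta$ alone.*

**Proof.** There are finitely many patterns and minors. Each minor is a polynomial, so it is either identically zero or almost everywhere nonzero. $\square$

**A.1 Proof of Proposition 1.** For almost every $\theta_0$, a preactivation vanishes only if the whole input to its layer vanishes on that sample. In that case, either $x_i=0$ or an earlier ReLU layer is strictly inactive, and the output on the sample is zero near $\theta_0$. Hence $\hat Y=\hat Y_\Lambda$ near $\theta_0$. By lemma 1, the rank is constant there.

By the constant rank theorem, $\hat Y$ is a submersion from a neighborhood of $\theta_0$ onto a graph $\{\hat Y(X,\theta_0)+t+g(t)\}$. Here $t$ ranges over a small ball in the range of $D$, and $g$ is smooth, takes values in the orthogonal complement, and satisfies $g(t)=O(\|t\|^2)$. With $Z_1=P_N[D]Z$ and $Z_0=Z-Z_1$, the loss is

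$$\tfrac12\|t-\delta Z_0\|^2+\tfrac12\|g(t)-\delta Z_1\|^2 .$$

For a small ball and small $\delta$, its Hessian in $t$ is at least $I/2$, and its gradient at $\delta Z_0$ is $O(\delta^2)$. It therefore has a unique critical point, which is a minimum at $\delta Z_0+O(\delta^2)$. The critical points of $L$ are the preimages of this point under the submersion. $\square$

**A.2 Proof of Proposition 2.** For a unit $u$, consider three vectors in $\mathbb R^S$: its preactivation $z_u$, its output $h_u=\lambda_uz_u$, and the derivative $y_u$ of the network output with respect to $z_u$. Let $A_l$ and $B_l$ be the spans of the $h_u$ and of the $y_u$ over layer $l$, and let $B_{H+1}$ consist of the constant vectors. The columns belonging to $W^{(l)}$ span $V_l=A_{l-1}B_l$, the span of the entrywise products.

Let $A_l'$ and $B'_l$ be the corresponding spans over the linear units only. Their codimensions in $A_l$ and $B_l$ are at most $n_l$. Since linear units have constant gates, $A'_l\subseteq A_{l-1}$ and $B_l'\subseteq B_{l+1}$. Hence $A_l'B'_l\subseteq V_l\cap V_{l+1}$. With $k_l=\dim A_l\le \min(q_l,d)$,

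$$\dim V_l-\dim (V_l\cap V_{l+1})\le n_lk_{l-1}+p_l(k_{l-1}-\dim A'_l)\le n_l(q_{l-1}+p_l)+p_l(k_{l-1}-k_l).$$

Since $p_l$ is nondecreasing, summation by parts gives $\sum_{l=2}^Hp_l(k_{l-1}-k_l)\le d^2$. Adding $\dim V_1\le d_xd$ and $\dim V_{H+1}\le d$ proves equation 3.1. $\square$

**A.3 A Lower Bound on the Rank.** Let $d_x=d$, fix a pattern, and regard the input coordinates as units of layer $0$ with gate $1$. In each hidden layer, designate some units as *collectors*, and let $\omega_l\in\mathbb R^m$ be the sum of their gates.

A *forest* is a set of noncollector units in layers $l\ge l_0$. Its units in layer $l_0$ are *roots*, and each of its other units has one parent in the preceding layer. Some nonroot units are listed as *taps* $t_1,\dots,t_n$. Assign some of the samples to roots, and define the following vectors:

- For a unit $u$ of the forest, $\chi_u(i)$ is the product of the gates on the path from its root to $u$, both included, if sample $i$ is assigned to that root. Otherwise $\chi_u(i)=0$.
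- For a tap $t$ in layer $l$, $\Omega_t=\prod_{l_0<l'\le l}\omega_{l'}^{-1}$.
- For a nonroot unit $v$, let $t(v)$ be the first listed tap among $v$ and its descendants, if there is one. Then $G_v$ is $\Omega_{t(v)}$ times the product of the gates on the path from $v$ to $t(v)$, both included.

**Lemma 2.** *Suppose that no $\omega_l(i)$ vanishes. Suppose also that in each layer below $l_0$, every sample has at least as many nonzero gates as there are roots. Then for some $(X',\theta')$, the rows of $D_\Lambda(X',\theta')$ belonging to assigned samples have rank at least*

$$\dim\operatorname{span}\{\chi_uG_v:\ u,v\text{ in the forest},\ v\text{ one layer after }u\}.$$

**Proof.** For any one sample, routing along nonzero gates gives weights for which the linear map from the input to the root preactivations is onto. Generic weights in layers up to $l_0$ therefore achieve this for all samples at once. Choose $x_i'$ to produce preactivation $1$ at the assigned root and $0$ at the other roots, with $x_i'=0$ for unassigned samples.

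After layer $l_0$, treat the output as a collector. Put weight $1$ from each parent to its children and from each collector to each collector of the next layer, starting with the collectors of layer $l_0+1$. Put weight $\varrho^j$ from tap $t_j$ to each collector of the next layer. All other weights are zero.

Divide the rows by $\prod_{l_0<l\le H}\omega_l$. The column of the weight from $u$ to $v$ is then $\varrho^{j}(\chi_uG_v+O(\varrho))$, where $t(v)=t_j$. Rescale the columns and let $\varrho\to0$. The claim follows from lower semicontinuity of the rank. $\square$

**A.4 Proof of Remark 1ii.** We adapt the construction of Baum (1988); see also Yun, Sra, and Jadbabaie (2019). Let $k=\lfloor d/4\rfloor$. Since $\sigma(z)+\sigma(-z)=(1-a)|z|$, the positive vector $v=(|x_1|,\dots,|x_k|)$ formed from the first $k$ input coordinates can be read off the first layer and carried by $k$ units of each later layer. Almost surely, any $k$ of the sample vectors $v_i$ are independent.

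Split the samples into at most $m/(k-1)+2$ groups, each with at most $k-1$ samples and targets of one sign. For each group, choose $w$ orthogonal to exactly the $v_i$ of that group, and choose $w'$ with $w'\cdot v_i=|Y_i|$ on the group. If $w$ is scaled to be large, then

$$\sigma(w\cdot v+w'\cdot v)+\sigma(w\cdot v-w'\cdot v)-2\sigma(w\cdot v)$$

equals $(1-a)|Y_i|$ on the group and zero on the other samples. One more unit per layer carries the running signed sum, kept positive by adding a large multiple of a coordinate of $v$. Each of the layers $2,\dots,H$ thus handles $\lfloor(d-k-1)/3\rfloor$ groups, which suffices for large $d$. $\square$

## Appendix B: Proofs for Probabilistic Statements

Put

$$\tau=\sqrt{2\log d},\qquad H_0=\lfloor d/\log^{30}d\rfloor,\qquad H_1=\min(H,H_0).$$

Let $Q$ and $\varphi$ be the standard gaussian upper tail and density. Fix a small $\varepsilon>0$. Terms $o(1)$ may depend on $\varepsilon$, but the constants in $O(\varepsilon)$ and $C\varepsilon$ do not. For fixed $a$, we have $\rho_l\asymp\min(1,\tau/l)$. Hence if $H>H_0$, then $N\asymp d^2\tau^3$, and the layers after $H_0$ contribute $O(d^2\tau\log\log d)=o(N)$ to equation 4.1.

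**B.1 Distances between Samples.** For standard gaussians $z,z'$ with correlation $x=\cos\alpha$, the formula of Cho and Saul (2009) gives

$$K(x):=\frac{\mathbb E\,\sigma(z)\sigma(z')}{\mathbb E\,\sigma(z)^2}=x+\frac\kappa\pi(\sin\alpha-\alpha\cos\alpha),\qquad K'(x)=1-\frac{\kappa\alpha}\pi .$$

In particular, $K$ is convex. Let $c_0=0$ and $c_{l+1}=K(c_l)$. Convexity gives $1-c_l\ge(1-\kappa/\pi)^l$. For fixed $a$, the angles $\alpha_l=\arccos c_l$ decrease to zero and satisfy $\alpha_{l+1}=\alpha_l-\kappa\alpha_l^2/(3\pi)+O(\alpha_l^3)$. Therefore

$$\alpha_l\sim3\pi/(\kappa l).\tag{B.1}$$

Let $f(r)=(2-2K(1-r^2/2))^{1/2}$. For two inputs, let $r_l$ be the distance between their normalized features in layer $l$, with $r_l=0$ if either feature vanishes. The next lemma is close to the expansion of Jakub and Nica (2024).

**Lemma 3.** *Condition on $r_l=r\in(0,3/2]$, and let $\zeta=\log(r_{l+1}/f(r))$.*

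  i. *There is an event $G$ with $\mathbb P(G^c)\le Ce^{-c\log^2d}$ such that $|\zeta|\le C\log d/\sqrt d$ on $G$ and $|\mathbb E[\zeta;G]|\le C/d$. The constants are absolute.*

  ii. *For fixed $a$, there are $\gamma,c>0$ such that $\mathbb E\,r_{l+1}^\gamma\le r^\gamma(1-cr-c/d)$ for all $r\le1$ and large $d$.*

**Proof.** Take weight variance $2/((1+a^2)d)$, and let $h,h'$ be the outputs of the layer on the two unit vectors. Write $f=f(r)$, and note that $f\ge cr$. Each of

$$A=\frac{\|h-h'\|^2}{f^2}-1,\quad B=\|h\|^2-1,\quad B'=\|h'\|^2-1,\quad U=\frac{\|h\|^2-\|h'\|^2}{f}$$

is an average of $d$ independent centered variables. Their subexponential norms are bounded because $\sigma$ is 1-Lipschitz. Let $G$ be the event that all four averages are at most $\log d/\sqrt d$ in modulus. Bernstein's inequality bounds $\mathbb P(G^c)$. From the identity

$$r_{l+1}^2=\frac{\|h-h'\|^2-(\|h\|-\|h'\|)^2}{\|h\|\|h'\|},$$

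we obtain on $G$ that

$$2\zeta=A-\frac{B+B'}2-\frac{A^2}2+\frac{B^2+B'^2}4-\frac{U^2}4+O\Big(\frac{\log^3d}{d^{3/2}}\Big).$$

This proves statement i and also gives $\mathbb E[\zeta^2;G]\le C/d$.

As $r\to0$, the quotient $(\sigma(z')-\sigma(z))/f$ tends to $\sigma'(z)g$ with all moments, where $g$ is an independent standard gaussian. The square of this limit has the law of $\sigma(z)^2$. Hence $d\,\mathbb EA^2\to d\,\mathbb EB^2$, while $d\,\mathbb EU^2$ tends to a positive constant. Thus $\mathbb E[\zeta;G]\le-c/d$ for $r$ below some constant. Also $\log(f/r)\le-cr$. It follows that for all $r\le1$ and large $d$,

$$\log(f/r)+\mathbb E[\zeta;G]\le-c(r+1/d).$$

Using $e^{\gamma\zeta}\le1+\gamma\zeta+\gamma^2\zeta^2$ with a small fixed $\gamma\le1/8$, we get $\mathbb E[(r_{l+1}/r)^\gamma;G]\le1-c'(r+1/d)$.

Outside $G$, use $r_{l+1}\le2\|h-h'\|/\|h\|$. A nonzero $h$ has norm at least a constant times the modulus of one of its preactivations, so $\mathbb E[\|h\|^{-4\gamma};h\ne0]$ is at most polynomial in $d$. By Hölder's inequality, $G^c$ contributes $o(1/d)$. $\square$

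Martingale concentration of angles, which we use next, also appears in Buchanan, Gilboa, and Wright (2021).

**Lemma 4.**

  i. *Consider $m\le d^3$ gaussian inputs in $\mathbb R^d$. With high probability, uniformly in $a$, all pairs satisfy $r_l=(1+O(\log^{-13}d))\sqrt{2(1-c_l)}$ for $0\le l\le H_0$.*

  ii. *For fixed $a$, there are numbers $R_l$ with $R_l\le C/l$ for $1\le l<H_0$ and $\sum_{l\ge H_0}R_l\le(\log\log d)^C$ such that any two inputs satisfy $r_l\le R_l$ for all $l\ge1$ with probability $1-o(1)$, uniformly in the inputs.*

**Proof.** (i) The derivative of $x\mapsto\log f(e^x)$ is bounded for $e^x\le3/2$ and is at most $1$, by convexity of $K$. It is nonnegative if $a\ge0$ or $e^x\le\sqrt2$. If $a<0$, hidden features are nonnegative, so $r_l\le\sqrt2$ for $l\ge1$.

Let $e_l=\log(r_l/\sqrt{2(1-c_l)})$. Outside an event of probability $Ce^{-c\log^2d}$, both $e_0$ and $e_1$ are $O(\log d/\sqrt d)$. Until $G$ fails or $r_l$ exceeds $3/2$, we have $e_{l+1}=k_le_l+\zeta_l$ with $k_l\in[0,1]$ for $l\geq1$. Summation by parts gives

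$$|e_l|\le|e_1|+2\max_{j<l}|\zeta_1+\dots+\zeta_j| .$$

By lemma 3i and Azuma's inequality, this is $O(\log^2d\,\sqrt{H_0/d})=O(\log^{-13}d)$, except with probability $e^{-c\log^2d}$. In particular, $r_l$ does not reach $3/2$. A union bound over pairs finishes the proof.

(ii) We have $K(x)\ge x+\kappa/\pi$ for $x\le0$ and $K(x)\ge\kappa/\pi$ for $x\ge0$. By the law of large numbers, $r_l\le\sqrt2$ after a bounded number of layers, with high probability. The preceding argument then compares $r_l$ with iterates of $f$. Monotonicity of $f$ on $[0,\sqrt2]$ and equation B.1 give $r_l\le C/l$ for $l\le H_0$.

Condition on this, and let $\tilde r_l$ equal $r_l$ for $l\geq H_0$, except that it is set to zero after the first time it exceeds $1$. By lemma 3ii, $\tilde r_l^\gamma$ is a supermartingale. By the same lemma and Jensen's inequality, $z_l=(\mathbb E\tilde r_l^\gamma)^{-1/\gamma}$ satisfies $z_{l+1}\ge(1+c/d)z_l+c$. Hence $z_l\ge cl$ for $l\ge H_0$, and $z_{jd}\ge cde^{cj}$ for $j\geq1$.

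Let $M=(\log\log d)^{2/\gamma}$. Divide $[H_0,d)$ into $O(\log\log d)$ dyadic blocks, and put $R_l=M/l'$ on the block starting at $l'$. On $[jd,(j+1)d)$, put $R_l=Me^{-cj/2}/d$. The maximal inequality, applied on each block, bounds the probability that some $\tilde r_l$ exceeds $R_l$ by $CM^{-\gamma}\log\log d=o(1)$. Otherwise $\tilde r_l=r_l$ throughout, because these $R_l$ are less than $1$. $\square$

**B.2 Proof of Theorem 2.** Zero inputs have zero outputs and zero rows, so they can be added to the set $S$ below at no cost. Assume that all inputs are nonzero. A given sample has a vanishing feature in some layer with probability at most $H2^{-d}=o(1)$ if $a=0$, and with probability zero otherwise.

Take unit weight variances, and let $\hat h_i$ be the normalized feature of sample $i$ in layer $l\geq1$. Call a unit of layer $l+1$ with weight vector $w$ *settled* if $|w\cdot\hat h_1|>2\tau R_l$.

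Suppose $\|\hat h_i-\hat h_1\|\le R_l$, and project $w$ onto a plane containing these two vectors. The two gates differ with probability at most $R_l$, and this event depends only on the direction of the projection. If they differ, then $|w\cdot\hat h_1|\le|w\cdot(\hat h_1-\hat h_i)|$. For a settled unit, the projection must then have length greater than $2\tau$, an independent event of probability $d^{-4}$.

By lemma 4ii, sample $i$ disagrees with sample $1$ at some settled unit with probability at most $o(1)+d^{-3}\sum_lR_l=o(1)$. Thus all settled units have constant gates on a set $S$ of $m-o_P(m)$ samples.

The numbers $w\cdot\hat h_1$ are independent standard gaussians, so each unit is independently unsettled with probability at most $\min(1,2\tau R_l)$. With high probability,

$$\#\{\text{unsettled units}\}\le CN/d,\qquad\#\{\text{unsettled units after layer }H_0\}=o(N/d).\tag{B.2}$$

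Apply proposition 2 with $p_l=q_l=d$. The rows $S$ of $D_\Lambda(X,\theta)$ have rank at most $d_xd+CN$ for every $\theta$. This proves statement i.

For statement ii, condition on $\theta_0$. Let $F(\theta)$ be the restriction of $\hat Y_\Lambda(X,\theta)$ to $S$, and let $k$ be the maximal rank of its Jacobian. If $k=0$, then $F=0$, so assume $k\ge1$. Over $\mathbb C$, the closure of the image of $F$ is an irreducible variety of dimension $k$. Choose a $k$-dimensional complex affine subspace on which $F$ has rank $k$ somewhere. Its image is a constructible subset of full dimension, so it is dense in that variety in the Euclidean topology. Every real output is therefore a limit of values of a real polynomial map $g$, the real part of this restriction, which has $2k$ variables and degree at most $H+1$.

The signs of the polynomials $g_i$ and $m^2g_i^2-j^2\|g\|^2$, for $i\in S$ and $0\le j\le m$, determine $g/\|g\|$ to within distance $m^{-1/2}$. Any $M\ge n$ polynomials of degree at most $\Delta$ in $n$ real variables have at most $(50\Delta M/n)^n$ sign patterns (Matoušek, 2002, theorem 6.2.1). Hence the normalized outputs have an $m^{-1/2}$-net of unit vectors of size $(CHm^2)^{2k}$. A gaussian union bound gives, with high probability,

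$$\sup_{\theta:F(\theta)\ne0}\frac{\langle Y_S,F(\theta)\rangle^2}{\|F(\theta)\|^2}\le Ck\log(mH)=o(m).$$

Therefore $2L\ge\|Y_S\|^2-o(m)=(1-o_P(1))\|Y\|^2$ on the closed region. Setting the output weights to zero gives the reverse bound. $\square$

**B.3 The Gates of One Unit.** From now on, the inputs are gaussian and $d\le m\le d^3$ unless stated otherwise. Let $\eta=\log^{-12}d$. Call layer $l$ *regular* if $|\langle\hat h_i,\hat h_j\rangle-c_l|\le\eta(1-c_l)$ for all $i\ne j$. By lemma 4i, all layers up to $H_1$ are regular with high probability.

Suppose layer $l-1$ is regular, and write $x=c_{l-1}$. If $x\ge\sqrt\eta$, let $e$ be the direction of the mean $\bar h$ of the $\hat h_i$, and put $b_l=\sqrt{x/(1-x)}$. Both $\langle\hat h_i,\bar h\rangle$ and $\|\bar h\|^2$ equal $x+O(\eta(1-x))$. Hence for all $i$ and $j$,

$$\langle\hat h_i,e\rangle\langle\hat h_j,e\rangle=x+O(\eta(1-x)).$$

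The projections of the $\hat h_i$ onto $e^\perp$ thus have squared lengths $(1+O(\eta))(1-x)$ and pairwise cosines $O(\eta)$. If $x<\sqrt\eta$, put $e=0$ and $b_l=0$.

Generate the weight vector of a unit $u$ in layer $l\le H_1$ as $g_ue+(I-ee^\top)w_u$, where all $g_u$ and $w_u$ are independent standard gaussians. Define its *offset* $\beta_u=b_lg_u$. The offsets are independent across all units. For fixed $a$, equation B.1 gives $b_l\sim\sqrt2\kappa l/(3\pi)$. Since the function $t\mapsto\mathbb P(|\beta_u|\le t)$ is concave, we obtain, uniformly in $l$,

$$\mathbb P(|\beta_u|\le\tau)=(1+o(1))\rho_l,\qquad\mathbb P\big(\big||\beta_u|-\tau\big|<\varepsilon\tau\big)\le(2\varepsilon+o(1))\rho_l.\tag{B.3}$$

We reveal $X$ and all offsets first, and then the units one at a time, layer by layer. Given the past,

$$\lambda_u(i)=1\iff\xi_i+\beta_{u,i}>0,\tag{B.4}$$

where the numbers $\beta_{u,i}=(1+O(\log^{-6}d))\beta_u$ are known, and $\xi$ is a centered gaussian vector with unit variances and correlations $O(\log^{-6}d)$. After an irregular layer, we substitute artificial gates defined by equation B.4 with independent $\xi_i$ and $\beta_{u,i}=\beta_u$. This changes the pattern only with probability $o(1)$, so we may assume that equation B.4 always holds.

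The *majority gate* $\bar\lambda_u$ is $1$ if $\beta_u>0$ and $a$ otherwise. The samples with the other gate form the *minority* of $u$. Each sample belongs to the minority with conditional probability at most $e^{-(1-o(1))\beta_u^2/2}$.

Call $u$ *frozen* if $|\beta_u|\ge(1+\varepsilon)\tau$. Call a sample *exceptional* if it is in the minority of some frozen unit. For fixed $a$, the offsets in layer $l\ge2$ have density at most $C/l$, and those in layer $1$ are zero. The expected fraction of exceptional samples is therefore at most

$$\sum_{l\le H_1}\frac{Cd}{l}\int_{(1+\varepsilon)\tau}^\infty e^{-(1-o(1))t^2/2}\,dt\le Cd^{-\varepsilon}\log d.\tag{B.5}$$

**Lemma 5.** *The following hold conditionally on the past, uniformly over $|\beta_u|\le(1-\varepsilon)\tau$.*

  i. *If $R$ is a set of samples with $\mu:=|R|Q(|\beta_u|)\to\infty$, then with high probability each gate value occurs at least $\mu/2$ times on $R$.*

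  ii. *If $y\in\mathbb R^m$ has at least $d^{1-\varepsilon/2}$ nonzero entries, then $\mathbb P(\langle y,\lambda_u\rangle=0)=o(1)$.*

**Proof.** On $[-2\tau,2\tau]^2$, the density of $(\xi_i,\xi_j)$ is $1+o(1)$ times the product density. By Chebyshev's inequality, any count $\sum_i\mathbf 1\{\xi_i\in I_i\}$ with intervals $I_i\subseteq[-2\tau,2\tau]$ is $1+o_P(1)$ times its mean, provided that the mean diverges. Statement i follows because $\beta_{u,i}^2-\beta_u^2=o(1)$ and $Q(2\tau)=o(Q(|\beta_u|))$.

For statement ii, let $S$ be the support of $y$, and put $\delta=\log d/(|S|\varphi(\beta_u))\le d^{-\varepsilon/2}\log d$. Write $\xi=\sqrt{1-\delta^2}\,\xi'+\delta\xi''$, with $\xi'$ and $\xi''$ independent copies of $\xi$. Put $z_i=\sqrt{1-\delta^2}\,\xi'_i+\beta_{u,i}$, and define

$$S_1=\{i\in S:|z_i|\le\delta\},\qquad S_2=\{i\in S:|z_i|\le\delta\log d\}.$$

Their expected sizes are $(2+o(1))\log d$ and $(2+o(1))\log^2d$. By the first paragraph, $|S_1|\ge\log d$ and $|S_2|\le3\log^2d$ with high probability. Condition on such a $\xi'$.

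With high probability, $\max_i|\xi_i''|\le\log d$, and then the gates on $S\setminus S_2$ are determined by $\xi'$. The covariance of $\xi''$ on $S_2$ is within $O(\log^{-4}d)$ of the identity in Frobenius norm. By Pinsker's inequality, we may replace these coordinates by independent ones at a cost of $o(1)$ in total variation.

Each gate on $S_1$ then takes each value with probability at least $Q(1)$, so it is a fair choice with probability $2Q(1)$. A sum of $k$ independent fair bits with nonzero coefficients takes any given value with probability $O(k^{-1/2})$ (Erdős, 1945). This proves the claim. $\square$

**Lemma 6.** *Suppose that at some stage we know a matrix with rows indexed by samples, together with a set $A$ of rows whose deletion leaves deficiency at most $k_0$. Append at least $|A|/(1-\varepsilon)$ columns $y_u\lambda_u$, for units $u$ not yet revealed with $|\beta_u|\le(1-\varepsilon)\tau$. Suppose each $y_u$ is known just before $u$ is revealed and has no zero on $A$. Then the new deficiency is at most $k_0+d^{1-\varepsilon/2}$, except with conditional probability $e^{-\sqrt d}$.*

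**Proof.** The left kernel initially has dimension at most $k_0+|A|$, so we may assume $|A|>d^{1-\varepsilon/2}$. Its vectors that vanish on $A$ form a subspace of dimension at most $k_0$. While the dimension exceeds $k_0+d^{1-\varepsilon/2}$, the left kernel therefore contains a vector with more than $d^{1-\varepsilon/2}$ nonzero entries in $A$. Apply lemma 5ii to the product of this vector and $y_u$. The next column lowers the dimension with conditional probability $1-o(1)$. At most $|A|$ such steps are needed, and Azuma's inequality concludes the proof. $\square$

**B.4 The Upper Bound in Theorem 1.** By passing to subsequences, we may assume that each of $H$ and $m/N$ is either bounded or divergent. If $m/N\to\infty$, theorem 2i applies, with no restriction on $m$. If $H$ is bounded, the rank is at most $Hd^2+d\sim N$.

It remains to treat $H\to\infty$ with $d\le m=O(N)$, in which case $d^2=o(N)$. Discard the exceptional samples and those discarded in section B.2, which number $o_P(m)$ in total. On the remaining samples, the frozen units of layers up to $H_1$ and the settled units of later layers are dead or linear. Declare all other units free.

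We have $\rho_ld\ge c\log^{30}d$ for $l\le H_1$. By equation B.3 and Chernoff's bound, with high probability we may take $n_l=(1+3\varepsilon)\rho_ld$ in all these layers, together with

$$(q_l,p_l)=\begin{cases}\big((1+\rho_l+3\varepsilon)d/2,\ (1-\rho_l+\varepsilon)d/2\big),&a=0,\\\big(d,\ \min(1,1-\rho_l+\varepsilon)d\big),&a\ne0.\end{cases}$$

In later layers, take $p_l=q_l=d$ and use equation B.2. Since $\sum_l(\rho_{l-1}-\rho_l)\le1$, proposition 2 gives $\operatorname{rank}D\le(1+C\varepsilon)N+o_P(m)$. $\square$

**B.5 Nearly Full Rank.** If $a\ne0$, take one collector in each layer. If $a=0$, take $\lceil\log^2d\rceil$ collectors in each layer up to $H_0$, and all units in later layers. For ReLUs, the gates of a sample in a layer with nonzero input are independent fair bits. So with high probability, no $\omega_l(i)$ vanishes, and every sample has at least $(1-\varepsilon)d/2$ nonzero gates in each layer up to $H_0$.

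Collectors are revealed first within each layer. In the definition of $\Omega_t$, replace any vanishing $\omega_l(i)$ by $1$. For a tap $t$, write $\Gamma_t=\Omega_t\lambda_t$.

**Lemma 7.** *In the setting of theorem 1, or in that of theorem 3 with $N=Hd^2$, let $m=\lfloor(1-C\varepsilon)N\rfloor$ for a suitable constant $C$. Then $D$ has deficiency $o_P(d^2)$.*

**Proof.** By lemmas 1 and 2, it suffices to construct a forest and an assignment for which the columns $\chi_uG_v$ have rank $m-o_P(d^2)$. Columns whose units $u$ lie in different trees have disjoint supports. After passing to subsequences, there are two cases.

*Case 1: $\kappa H$ is bounded.* This covers theorem 3, and theorem 1 with bounded $H$. Here the $b_l$ are bounded and we may assume $m\le(1-3\varepsilon)Hd^2$. Let $l_0=0$. The forest consists of $p=d-\lceil\log^2d\rceil$ disjoint paths through all layers, which we call *lanes*. All nonroot units are taps, listed by layer, so that $G_v=\Gamma_v$. With high probability, every layer has at least $(1-\varepsilon)d$ taps with $|\beta_v|\le(1-\varepsilon)\tau$.

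If $a\ne0$, assign at most $(1-\varepsilon)^2Hd$ samples to each lane in advance. No gate vanishes, so lemma 6 applies to each lane. The total deficiency is at most $pd^{1-\varepsilon/2}$.

If $a=0$, then $H$ is bounded. Split the samples evenly into $H$ batches. Just before revealing layer $l$, assign samples of batch $l$ to lanes on which all their gates so far equal $1$. Put at most $(1-\varepsilon)^2d$ of them on each lane, and continue until no further assignment is possible. At least $\varepsilon d/2$ lanes remain below capacity.

We claim that fewer than $\lceil\sqrt d\rceil$ samples of each batch remain unassigned. With high probability, all but $o(d)$ units satisfy $Q(|\beta_u|)\ge2/\log d$. Fix a set of $\lceil\sqrt d\rceil$ samples, and follow in each lane those whose gates have all been $1$. By lemma 5i, each such unit retains at least a fraction $1/\log d$ of them with probability $1-o(1)$, independently across the lanes of a layer. Except with probability $e^{-c(\varepsilon)d}$, all but $\varepsilon d/4$ lanes retain a sample through all layers. A union bound over the at most $m^{\lceil\sqrt d\rceil}$ sets proves the claim.

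Now apply lemma 6 for each lane and layer, with $A$ the samples just assigned. The total deficiency is $O(d^{2-\varepsilon/2})$.

*Case 2: $a$ is fixed and $H\to\infty$.* Let $\bar H=N/d^2$. Then $\bar H\to\infty$ and $\bar H\le\min(H,C\tau^3)$. Put $l_0=\lceil\bar H^{1/5}\rceil$. Call a unit *switching* if

$$\bar H^{1/10}\le|\beta_u|\le(1-\varepsilon)\tau,$$

and call it *conducting* if $\bar\lambda_u\ne0$. Let $p_*=d/2$ if $a=0$ and $p_*=d$ otherwise, and put $p=\lfloor(1-3\varepsilon)p_*\rfloor$. We ignore collectors in the following counts.

*Step 1: The forest.* For $l_0\le l\le H_1$, we have $\mathbb P(|\beta_u|<\bar H^{1/10})\le C\bar H^{1/10}/l=o(\rho_l)$. Let $n_l^+$ be the number of conducting switching units in layer $l$, capped at $p$. Let $n_l^-$ be the number of nonconducting switching units. By equation B.3 and Chernoff's bound, with high probability every such layer has at least $p$ conducting units that are switching or frozen, and

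$$n_l^+=(1+O(\varepsilon))\rho_lp_*,\qquad n_l^-=(1+O(\varepsilon))\rho_l(d-p_*).$$

Condition on such offsets. As roots, take $p$ conducting units of layer $l_0$ that are switching or frozen. As taps, take $n_l^-+n_l^+$ units of the two kinds just counted in each layer $l_0<l\le H_1$. List the taps by layer, with the nonconducting ones first within each layer. Their total number is $n\asymp\bar Hd$.

Each root begins a lane, and tap $t_j$ is placed in tree $j\bmod p$. A conducting tap is the unit of that lane in its layer. A nonconducting tap is a leaf, attached to the lane in the preceding layer. The remaining lane positions are filled with conducting frozen units. There are no collisions because $n_l^+\le p$.

*Step 2: The columns.* Let $\mathcal T_l$ consist of the first $n_l^-+p$ taps in layers $l$ and later, or of all those taps if there are fewer. Each $t\in\mathcal T_l$ equals $t(v)$ for some $v$ in layer $l$. Indeed, the leaves of layer $l$ serve for themselves, and the next $p$ taps lie in distinct trees and are reached from the lane units of layer $l$. All units before $t$ on the path from $v$ are frozen. Thus, on nonexceptional samples, $G_v$ is a nonzero constant multiple of $\Gamma_t$.

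On these samples, we therefore have the columns $\chi_u\Gamma_t$ for all forest units $u$ in layer $l-1$ and all $t\in\mathcal T_l$. We use two families.

The *first family* contains, for each tree and each of the $n$ taps $t$, the column $\chi_u\Gamma_t$, where $u$ is the lane unit of that tree in the layer before $t$.

For the *second family*, let $s$ be a tap in layer $l$ with parent $u$, and let $\mu_s$ be the indicator of its minority. Then

$$\chi_s-\bar\lambda_s\chi_u=\pm(1-a)\chi_u\mu_s .$$

Put $T(s)=\mathcal T_{l+1}$ if $s$ is a leaf, in which case $\bar\lambda_s=0$. Otherwise put $T(s)=\mathcal T_l\cap\mathcal T_{l+1}$. In both cases, the columns $\chi_u\mu_s\Gamma_t$ with $t\in T(s)$ lie in the available span.

Except for $O(d)$ taps at the end of the list, $|T(s)|$ equals $p+n_{l+1}^-$ in the first case and $p-n_l^+$ in the second. With $\Sigma=\sum_s|T(s)|$, the two families together contain

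$$pn+\Sigma=\sum_l\Big[2p(n_l^++n_l^-)-(n_l^+)^2+n_l^-n_{l+1}^-\Big]-O(d^2)=(1+O(\varepsilon))N\tag{B.6}$$

columns. To verify the last equality, note that the summand is $(2\rho_l-\rho_l^2+O(\varepsilon\rho_l))d^2$ if $a\ne0$. If $a=0$, it is $(\rho_l-\rho_l(\rho_l-\rho_{l+1})/4+O(\varepsilon\rho_l))d^2$, and $\sum_l\rho_l(\rho_l-\rho_{l+1})\le1$. The omitted layers contribute $o(N)$.

*Step 3: The assignment.* By equation B.6, if $C$ is large enough, we can divide the samples in advance into sets $B_1,\dots,B_p$ of size at most $(1-\varepsilon)n$ and a reservoir of size at most $((1-\varepsilon)\Sigma-\varepsilon N)_+$. Assign $B_k$ to root $k$.

When a tap $s$ of tree $k$ is revealed, let $R$ consist of the reservoir samples that are not in the minority of any previously revealed switching unit of that tree. If possible, move $\lfloor(1-\varepsilon)|T(s)|\rfloor$ samples of $R$ that lie in the minority of $s$ into a set $A_s$, and assign them to root $k$. Otherwise, say that $s$ *fails*, and leave $A_s$ empty.

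Each tree has $O(\bar H)$ switching units, so the sum of their minority probabilities is at most

$$C\bar H\exp(-\bar H^{1/5}/3)=o(\bar H^{-3}).\tag{B.7}$$

By Markov's inequality, in all but $o_P(p)$ trees, at most $d^2/\bar H$ samples lie in any of these minorities. Whenever $|R|\ge d^2/\bar H$, we have $|R|Q(|\beta_s|)\ge d^{1+\varepsilon}/\bar H\gg d$, and lemma 5i shows that $s$ fails with conditional probability $o(1)$.

If more than $2d^2/\bar H$ samples remained in the reservoir at the end, only $o_P(n)$ taps would have failed. The other taps would have removed at least $(1-\varepsilon)\Sigma-o_P(N)$ samples, which is more than the reservoir contained. Hence with high probability, only $o(d^2)$ samples remain unassigned.

*Step 4: The rank.* Apply lemma 6 to each block with rows $B_k$ and all columns $\Gamma_t$, and to each block with rows $A_s$ and columns $\Gamma_t$, $t\in T(s)$. In each block, the rows are known before any of its columns are revealed. With high probability, the deficiencies sum to at most $(p+n)d^{1-\varepsilon/2}=o(d^2)$.

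Delete the exceptional samples. Also delete every sample that lies in the minority of a switching unit of its own tree revealed after its assignment. By equations B.5 and B.7, this deletes $o_P(d^2)$ samples, and deleting rows does not increase the deficiency of a block.

Within its own tree, a surviving sample of $B_k$ is in no minority, and a surviving sample of $A_s$ is in the minority of $s$ alone. Consequently, the second-family columns of $s$ vanish outside $A_s$, and on $A_s$ they are nonzero constant multiples of the $\Gamma_t$. The first-family columns of tree $k$ are nonzero constant multiples of the $\Gamma_t$ on $B_k$, and they vanish on the other trees. The matrix is thus block triangular, with the blocks above on its diagonal. Its rank is $m-o_P(d^2)$. $\square$

**B.6 Proofs of Theorems 1 and 3 and Corollary 1.** We need one more lemma, whose first step follows Odlyzko (1988).

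**Lemma 8.** *With high probability, every set of at most $d^2/8$ rows of $D$ is linearly independent.*

**Proof.** Take $\lfloor d/2\rfloor$ noncollector units of the first layer, and let $v_i$ be their vector of gates on sample $i$. Condition on their weights, scaled to variance $1/d$. By the standard singular value bounds for rectangular gaussian matrices, with high probability the covariance of the preactivation vector has spectrum in $[c,C]$. That vector is then distributed as $y+\sqrt c\,g$, where $g$ is standard gaussian and $y$ is an independent centered gaussian of bounded covariance.

Except with probability $e^{-cd}$, at most $d/8$ coordinates of $y$ exceed a large constant in modulus. Given $y$, the gates are independent, and on the other coordinates each gate value has probability bounded below. In a subspace $V$ of dimension $k<d/8$, some $k$ coordinates determine all the others. Hence $\mathbb P(v_i\in V)\le e^{-c'd}$.

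The $v_i$ are conditionally independent. The probability that the span of some $k$ of them contains $k+1$ others is thus at most $m^{2k+1}e^{-c'd(k+1)}$. The sum over $0\le k<d/8$ is $o(1)$. So with high probability, every set $I$ of at most $d^2/8$ samples satisfies

$$|I|\le d\cdot\dim\operatorname{span}\{v_i:i\in I\}.$$

By the Rado-Horn theorem (Horn, 1955), a finite family of vectors all of whose subfamilies satisfy this inequality can be partitioned into $d$ independent sets. Assign these sets to the $d$ input coordinates, and apply lemmas 1 and 2 with the chosen units as taps. The resulting matrix is block diagonal with independent rows. $\square$

Let $m'=\lfloor(1-C\varepsilon)N\rfloor$ as in lemma 7, and let $m''=\lfloor(1-(C+1)\varepsilon)N\rfloor$. Draw $m'$ samples, and let $\Delta=o_P(d^2)$ be the deficiency of $D$. The rows of $D$ are exchangeable. Conditionally on their unordered collection, let $\pi_j$ be the probability that row $j$ lies in the span of the earlier rows. The $\pi_j$ are nondecreasing and sum to $\Delta$, so $\pi_{m''}\le\Delta/(\varepsilon N)$.

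Among the first $m''$ rows, let $I$ consist of those that lie in the span of the others. Its conditional expected size is $m''\pi_{m''}\le\Delta/\varepsilon$. Thus $|I|\le d^2/8$ with high probability. Every linear relation among the first $m''$ rows is supported on $I$, so by lemma 8 there is no nontrivial relation.

Since $\varepsilon$ is arbitrary, this proves statement i of theorem 1 and its counterpart in theorem 3. Adding rows cannot lower the rank, which gives the lower bound in statement ii. The upper bound follows from section B.4 for theorem 1, and from the parameter count $Hd^2+d$ for theorem 3.

Finally, both ratios in corollary 1 equal $\|P_N[D]Z\|^2/\|Z\|^2$. Given $D$, this variable has mean $1-\operatorname{rank}D/m$ and variance $O(1/m)$, and it is zero when $\operatorname{rank}D=m$. The corollary follows. $\square$
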